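# Optimal bounds for nested law invariant risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least upper bound for a nested composition of law invariant convex risk measures that depends only on the distribution of a bounded cost. The horizon is finite and the risk measures may differ between stages. The bound is given by a dynamic program with a scalar state. It is sharp for every cost distribution, on every data process with nonatomic conditional distributions. For mixtures of Average Value-at-Risk measures it has a closed form, which strictly improves the bound of Xin and Shapiro when there are at least two stages and the mixture has at least two levels. We also show that if one coherent risk measure, other than the essential supremum, is nested at least twice, then the greatest law invariant coherent lower bound is an expectile.

**Key Words:** Nested risk measures, law invariance, Average Value-at-Risk, comonotonic, convex order, dynamic programming, expectiles

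## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_T)$ be a data process of random vectors, let $\xi_{[t]}:=(\xi_1,\dots,\xi_t)$, and let $Z=Z(\xi)$ be a bounded cost. By a *risk measure* we mean a real valued function $\rho$ of the distribution of a bounded random variable that is monotone and convex and satisfies $\rho(Z+a)=\rho(Z)+a$ and $\rho(0)=0$. Law invariance and convexity are thus standing assumptions. A risk measure is *coherent* if it is positively homogeneous, and *comonotonic* if it is additive on comonotonic pairs.

Given risk measures $\rho_1,\dots,\rho_T$, define the nested value $\bar\rho(Z)$ by

$$
Z_T:=Z,\qquad Z_{t-1}:=\rho_{t|\xi_{[t-1]}}(Z_t),\qquad \bar\rho(Z):=Z_0. \tag{1.1}
$$

Here $\rho_{t|\xi_{[t-1]}}$ applies $\rho_t$ to the conditional distribution given $\xi_{[t-1]}$. The value $\bar\rho(Z)$ depends on when information arrives, and apart from entropic cases it is not determined by the distribution of $Z$ (cf. [2], [12]). It is natural to ask for bounds that are.

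Let $\mathsf{AV@R}_\alpha(Z)$ be the mean of the upper $\alpha$-tail of $Z$. Suppose that every $\rho_t$ equals the comonotonic risk measure

$$
\rho(Z)=\int_{(0,1]}\mathsf{AV@R}_\alpha(Z)\,d\mu(\alpha), \tag{1.2}
$$

where $\mu$ is a probability measure (cf. [13]). Xin and Shapiro [22, Proposition 4.2] proved that

$$
\bar\rho(Z)\le \mathcal B(Z):=\int\!\cdots\!\int \mathsf{AV@R}_{\alpha_1\cdots\alpha_T}(Z)\,d\mu(\alpha_1)\cdots d\mu(\alpha_T). \tag{1.3}
$$

See [18] for a later use of this bound. Iancu, Petrik and Subramanian [8] compare nested and static risk measures on a given finite scenario tree.

Our main result, Theorem 3.2, replaces (1.3) by the best possible bound $\mathcal R$, and it assumes neither comonotonicity nor coherence. In Section 4 we compute $\mathcal R$ for risk measures of the form (1.2). For $T\ge2$, the bound (1.3) is optimal only when $\mu$ is a point mass. Without comonotonicity the obvious extension of (1.3) is false (Example 2). In Section 5 we find the greatest coherent lower bound for coherent $\rho_t$.

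Several ingredients come from earlier work. For $T=1$ our dual formula reduces to the infimum representation of spectral risk measures of Pichler [17]. A density process serves as a state variable in Pflug and Pichler [16]. Our duality step is a concavification argument of the kind used by Kamenica and Gentzkow [10]. The closest results we know are in differential privacy. The inequality in Proposition 4.1 is, in another language, the composition theorem of Dong, Roth and Su [6]. Dong, Durfee and Rogers [5] use a recursion like (3.2) for densities of bounded ratio and terminal functions $[x-k]_+$, and they observe that adaptive choices can beat fixed ones. Theorem 3.2 treats arbitrary risk measures and arbitrary bounded cost distributions.

## 2 Dual representations

Let $\mathcal P$ be the set of distributions on $[0,\infty)$ with mean one, equipped with the metric $W_1(\nu,\nu'):=\int_0^1|F_\nu^{-1}-F_{\nu'}^{-1}|\,du$. Put

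$$
\langle Z,\nu\rangle:=\int_0^1F_Z^{-1}(u)F_\nu^{-1}(u)\,du,\qquad g_\nu(u):=\int_{1-u}^1F_\nu^{-1}(s)\,ds .
$$

In this notation we identify random variables with their distributions. We use the following standard facts (see [7]).

- $\langle Z,\nu\rangle$ is the maximum of $\mathbb E[ZY]$ over all couplings of $Z$ with $Y\sim\nu$. It is nondecreasing in each argument for the convex order $\preceq$.
- $\langle\cdot,\nu\rangle$ is a coherent comonotonic risk measure, and $\langle \mathbf 1_A,\nu\rangle=g_\nu(P(A))$.
- $\nu\preceq\nu'$ iff $g_\nu\le g_{\nu'}$. Moreover,

$$
\int[y-k]_+\,d\nu(y)=\max_{u\in[0,1]}\{g_\nu(u)-ku\},\qquad k\ge0. \tag{2.1}
$$

Every risk measure $\rho_t$ has the representation ([7, Section 4.5], [9])

$$
\rho_t(Z)=\sup_{\nu\in\mathfrak M_t}\{\langle Z,\nu\rangle-c_t(\nu)\}, \tag{2.2}
$$

where $c_t(\nu):=\sup_Z\{\langle Z,\nu\rangle-\rho_t(Z)\}\ge0$ and $\mathfrak M_t:=\{\nu\in\mathcal P:c_t(\nu)<\infty\}$. If $\rho_t$ is coherent, then $c_t=0$ on $\mathfrak M_t$.

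By (2.2), $\rho_t$ is weakly lower semicontinuous on the distributions supported in a compact interval. Hence, with fixed versions of the conditional distributions, the functions $Z_t$ in (1.1) are Borel. Both $\rho_t$ and $c_t$ are nondecreasing in the convex order. In particular $c_t(\Delta_1)=0$, where $\Delta_a$ is the point mass at $a$. Conditioning on a fine finite partition gives the following approximation property.

**(A)** For every $\nu\in\mathcal P$ and $\varepsilon>0$ there is a finitely supported $\nu'\preceq\nu$ with $W_1(\nu,\nu')\le\varepsilon$. It satisfies $c_t(\nu')\le c_t(\nu)$.

We call the data process *nonatomic* if, for every $t$, the conditional distributions of $\xi_t$ given $\xi_{[t-1]}$ have no atoms. In that case there are functions $U_t$ of $\xi_{[t]}$ that are uniform on $[0,1]$ conditionally on $\xi_{[t-1]}$. To obtain $U_t$, map $\xi_t$ into $\mathbb R$ by a Borel injection and apply the conditional distribution function.

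**Lemma 2.1** *Let $Y_t\ge0$ be a function of $\xi_{[t]}$ whose conditional distribution $\nu_t$ given $\xi_{[t-1]}$ belongs to $\mathfrak M_t$, for $t=1,\dots,T$. Assume that each $c_t(\nu_t)$ takes finitely many values. Put*

$$
X_0:=1,\qquad X_t:=Y_1\cdots Y_t,\qquad C:=\sum_{t=1}^T\mathbb E[X_{t-1}c_t(\nu_t)]. \tag{2.3}
$$

*Then $\bar\rho(Z)\ge\mathbb E[ZX_T]-C$.*

**Proof.** By (2.2), $Z_{t-1}\ge\mathbb E[Y_tZ_t\,|\,\xi_{[t-1]}]-c_t(\nu_t)$. Multiply by $X_{t-1}$, take expectations and sum over $t$. ∎

## 3 The least upper bound for convex risk measures

A *density tree* is a finite $T$-stage scenario tree whose arcs carry nonnegative numbers, subject to one condition. At each node of depth $t-1$, the distribution $\nu_t$ of the number on the next arc must belong to $\mathfrak M_t$. Different arcs may carry the same number. Let $Y_t$ be the number on the $t$-th arc of a random path, and define $X_t$ and $C$ by (2.3). Set

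$$
\mathcal R(Z):=\sup_{\text{density trees}}\{\langle Z,X_T\rangle-C\}. \tag{3.1}
$$

This is a risk measure, and it is coherent if all the $\rho_t$ are.

Let $\Phi$ be the set of convex Lipschitz functions on $[0,\infty)$. For $\varphi\in\Phi$ put $\varphi^*(z):=\sup_{x\ge0}\{xz-\varphi(x)\}$, which takes values in $[-\varphi(0),\infty]$. Consider the dynamic programming equations

$$
V_{T+1}:=\varphi,\qquad V_t(x)=S_tV_{t+1}(x):=\sup_{\nu\in\mathfrak M_t}\Big\{\int V_{t+1}(xy)\,d\nu(y)-x\,c_t(\nu)\Big\}. \tag{3.2}
$$

If $\varphi\in\Phi$ has Lipschitz constant $M$, then $S_t\varphi$ is convex and $\varphi(x)\le S_t\varphi(x)\le\varphi(0)+Mx$. Thus every $V_t$ belongs to $\Phi$ and has Lipschitz constant $M$.

**Lemma 3.1** *Let $\varphi\in\Phi$ and let $\nu\in\mathfrak M_1$ be finitely supported. The supremum of $\mathbb E[\varphi(X_T)]-C$ over density trees with $\nu_1=\nu$ equals $\int V_2\,d\nu-c_1(\nu)$. The supremum over all density trees equals $V_1(1)$.*

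**Proof.** By (3.2), every tree satisfies

$$
\mathbb E[V_{t+1}(X_t)]-\mathbb E[X_{t-1}c_t(\nu_t)]\le\mathbb E[V_t(X_{t-1})].
$$

By (A), the supremum in (3.2) may be restricted to finitely supported distributions. Choosing a nearly optimal one at each node, moving forward in time, makes these inequalities arbitrarily close to equalities. Sum over $t\ge2$ for the first claim and over $t\ge1$ for the second. ∎

**Theorem 3.2** *Let $\rho_1,\dots,\rho_T$ be risk measures and let $Z$ be bounded.*

*(i) For every data process with $Z=Z(\xi)$, we have $\bar\rho(Z)\le\mathcal R(Z)$.*

*(ii) For every nonatomic data process,*

$$
\mathcal R(Z)=\sup\{\bar\rho(Z'):\ Z'=Z'(\xi)\text{ has the same distribution as }Z\}.
$$

*Hence every upper bound that depends only on the distribution of the cost, and is valid on one such process, is at least $\mathcal R$.*

*(iii) With $V_t$ determined from $\varphi$ by (3.2),*

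$$
\mathcal R(Z)=\sup_{\nu\in\mathfrak M_1}\ \inf_{\varphi\in\Phi}\Big\{\mathbb E[\varphi^*(Z)]+\int V_2\,d\nu-c_1(\nu)\Big\}. \tag{3.3}
$$

*If $c_1$ is convex with respect to mixtures of distributions, then also*

$$
\mathcal R(Z)=\inf_{\varphi\in\Phi}\big\{\mathbb E[\varphi^*(Z)]+V_1(1)\big\}. \tag{3.4}
$$

**Proof.** Denote the right side of (3.3) by $\mathcal D(Z)$.

*Step 1: $\bar\rho(Z)\le\mathcal D(Z)$ for every data process.* Fix $\varphi\in\Phi$. Put $H_T:=\varphi^*(Z)$ and $H_{t-1}:=\mathbb E[H_t\,|\,\xi_{[t-1]}]$, computed with the fixed conditional distributions. We claim that for every history,

$$
xZ_t\le H_t+V_{t+1}(x)\qquad\text{for all }x\ge0. \tag{3.5}
$$

For $t=T$ this is the definition of $\varphi^*$. Assume (3.5) at stage $t$, and fix $\xi_{[t-1]}$ and $\nu\in\mathfrak M_t$. Under the conditional distribution, couple $\xi_t$ with $Y\sim\nu$ so that $\mathbb E[YZ_t]=\langle Z_t,\nu\rangle$. Apply (3.5) at the point $xY$ and take expectations. This gives

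$$
x\big(\langle Z_t,\nu\rangle-c_t(\nu)\big)\le H_{t-1}+\int V_{t+1}(xy)\,d\nu(y)-x\,c_t(\nu). \tag{3.6}
$$

The supremum over $\nu$ yields (3.5) at stage $t-1$, which proves the claim.

Now use (3.6) with $t=1$ and $x=1$. Its left side does not depend on $\varphi$, and $H_0=\mathbb E[\varphi^*(Z)]$. Taking the infimum over $\varphi$ and then the supremum over $\nu$ gives $\bar\rho(Z)\le\mathcal D(Z)$.

*Step 2: $\mathcal D(Z)\le\mathcal R(Z)$.* First let $Z$ take the values $z_1,\dots,z_n$ with positive probabilities $m=(m_1,\dots,m_n)$, and put $M:=\max_i|z_i|$. Fix $\nu\in\mathfrak M_1$ and $\varepsilon>0$, and choose $\nu'$ as in (A). Regard each probability vector $m'$ as a distribution on $\{z_1,\dots,z_n\}$, and define

$$
G(m'):=\sup\{\langle m',X_T\rangle-C:\ \text{density trees with }\nu_1=\nu'\}.
$$

The function $G$ is finite, and $G(m)\le\mathcal R(Z)$.

It is also concave. Given two trees with $\nu_1=\nu'$, identify their roots and multiply their first-stage probabilities by $\theta$ and $1-\theta$. The result is a density tree with $\nu_1=\nu'$. Its penalty $C$ and its distribution of $X_T$ are the corresponding mixtures. Since a mixture of two optimal couplings is a coupling of the mixtures, concavity follows.

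The vector $m$ lies in the relative interior of the simplex. So there is $f\in\mathbb R^n$ such that

$$
G(m')-f^{\mathsf T}m'\le G(m)-f^{\mathsf T}m\qquad\text{for all }m'.
$$

Put $\varphi(x):=\max_i\{xz_i-f_i\}$. Then $\varphi\in\Phi$ has Lipschitz constant $M$, and $\varphi^*(z_i)\le f_i$.

Take any tree with $\nu_1=\nu'$. Let $I$ be an index attaining the maximum in $\varphi(X_T)$, and let $m'$ be the distribution of $I$. Then

$$
\begin{aligned}
\mathbb E[\varphi(X_T)]-C&=\mathbb E[X_Tz_I]-C-f^{\mathsf T}m'\le G(m')-f^{\mathsf T}m'\\
&\le G(m)-f^{\mathsf T}m\le\mathcal R(Z)-\mathbb E[\varphi^*(Z)].
\end{aligned}
$$

By Lemma 3.1,

$$
\mathbb E[\varphi^*(Z)]+\int V_2\,d\nu'-c_1(\nu')\le\mathcal R(Z).
$$

Replacing $\nu'$ by $\nu$ increases the left side by at most $M\varepsilon$, because $V_2$ is $M$-Lipschitz and $c_1(\nu')\le c_1(\nu)$. As $\nu$ and $\varepsilon$ are arbitrary, $\mathcal D(Z)\le\mathcal R(Z)$.

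Each $\varphi^*$ is nondecreasing, so $\mathcal D$ is monotone. Replacing $\varphi(x)$ by $\varphi(x)+ax$ adds $ax$ to every $V_t(x)$, which shows that $\mathcal D(Z+a)=\mathcal D(Z)+a$. Hence $\mathcal D$, like $\mathcal R$, is continuous in the supremum norm, and the inequality extends to all bounded $Z$.

*Step 3: $\mathcal R(Z)\le\sup\bar\rho(Z')$ for a nonatomic process.* Fix a density tree and generate its random path from $U_1,\dots,U_T$. Split the binary digits of $U_T$ into two independent uniform variables, and use only one of them for the path. With the other we can construct $Z'=Z'(\xi)$ that is distributed as $Z$ and comonotonic with $X_T$. Lemma 2.1 gives $\bar\rho(Z')\ge\langle Z,X_T\rangle-C$.

The three steps give $\mathcal R(Z)\le\sup\bar\rho(Z')\le\mathcal D(Z)\le\mathcal R(Z)$. This proves (i), (ii) and (3.3).

The right side of (3.4) is always at least $\mathcal D(Z)$. Suppose that $c_1$ is convex under mixtures, and define $G$ using all density trees. The penalty of a merged tree is then at most the mixture of the two penalties, so $G$ is still concave. Step 2, with the second claim of Lemma 3.1, now gives the reverse inequality. ∎

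The proof shows that if $Z$ has $n$ values, the infima in (3.3) and (3.4) may be restricted to the functions $\max_i\{xz_i-f_i\}$, $f\in\mathbb R^n$.

**Corollary 3.3** *Suppose that the $\rho_t$ are coherent and real valued on $L_p$, where $p\in[1,\infty)$. Then (3.1) is finite on $L_p$, and parts (i) and (ii) of Theorem 3.2 hold for all $Z\in L_p$.*

**Proof.** Each $\rho_t$ is continuous on $L_p$ [19], and hence Lipschitz with some constant $\kappa_t$. So every $\nu\in\mathfrak M_t$ has $L_q$ norm at most $\kappa_t$, where $1/p+1/q=1$. By successive conditioning, $\bar\rho$ is Lipschitz on $L_p$ with constant $\kappa:=\kappa_1\cdots\kappa_T$, and $\|X_T\|_q\le\kappa$ for every tree. Thus $\mathcal R$ is also Lipschitz, and (i) extends by truncation. Step 3 applies unchanged and gives (ii). ∎

## 4 Upper bounds for comonotonic risk measures

Let $\rho_t$ have the form (1.2) with measure $\mu_t$, and put $\sigma_t(u):=\int_{[u,1]}\alpha^{-1}d\mu_t(\alpha)$. Then $\rho_t=\langle\cdot,\sigma_t(U)\rangle$ for a uniform variable $U$.

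**Proposition 4.1** *Let $U_1,\dots,U_T$ be independent uniform variables and let $\zeta:=\sigma_1(U_1)\cdots\sigma_T(U_T)$. Then*

$$
\bar\rho(Z)\le\mathcal R(Z)=\int_0^1F_Z^{-1}(u)F_\zeta^{-1}(u)\,du. \tag{4.1}
$$

*On a nonatomic data process, equality in (4.1) is attained for every bounded cost distribution.*

**Proof.** Testing on indicators shows that $\mathfrak M_t=\{\nu:\nu\preceq\sigma_t(U)\}$. Therefore $S_t\varphi(x)=\mathbb E[\varphi(x\sigma_t(U))]$ and $V_1(1)=\mathbb E[\varphi(\zeta)]$. By Lemma 3.1, $X_T\preceq\zeta$ for every tree, so $\mathcal R\le\langle\cdot,\zeta\rangle$.

Conversely, on a nonatomic process take $Y_t:=\sigma_t(U_t)$, and choose $Z'$ distributed as $Z$ and comonotonic with $\zeta$, as in Step 3. Lemma 2.1 gives $\bar\rho(Z')\ge\langle Z,\zeta\rangle$. ∎

**Proposition 4.2** *Let $T\ge2$ and let every $\rho_t$ equal (1.2). Then $\mathcal R\le\mathcal B$, and $\mathcal R=\mathcal B$ iff $\mu$ is a point mass.*

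*Suppose further that $\mu$ is not a point mass and that $L:=\int\ln(1/\alpha)\,d\mu(\alpha)<\infty$. Then $K:=\int_0^1\sigma\ln\sigma\,du<L$, where $\sigma:=\sigma_1$. For $a\in(K,L)$ and events with $P(A_T)=e^{-aT}$, the $T$-stage bounds satisfy*

$$
\mathcal R(\mathbf 1_{A_T})\to0,\qquad \mathcal B(\mathbf 1_{A_T})\to1\qquad\text{as }T\to\infty.
$$

**Proof.** For $\boldsymbol\alpha\in(0,1]^T$ let $Q_{\boldsymbol\alpha}$ be the box $\prod_t(0,\alpha_t]$, and let $|\cdot|$ denote volume. As a function on the unit cube,

$$
\zeta=\int|Q_{\boldsymbol\alpha}|^{-1}\mathbf 1_{Q_{\boldsymbol\alpha}}\,d\mu^{\otimes T}(\boldsymbol\alpha).
$$

Each integrand is a dual density of $\mathsf{AV@R}_{\alpha_1\cdots\alpha_T}$. Hence $\mathcal R\le\mathcal B$, with equality for a point mass.

Let $P(A)=u$, and let $B$ be a subset of the cube of volume $u$ on which $\zeta$ is largest. Then

$$
\mathcal R(\mathbf 1_A)=\int\frac{|B\cap Q_{\boldsymbol\alpha}|}{|Q_{\boldsymbol\alpha}|}\,d\mu^{\otimes T},\qquad
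\mathcal B(\mathbf 1_A)=\int\min\Big\{1,\frac u{|Q_{\boldsymbol\alpha}|}\Big\}\,d\mu^{\otimes T}. \tag{4.2}
$$

Both integrands are continuous on $(0,1]^T$, and the first is at most the second. Suppose that $\alpha\ne\beta$ in $(0,1]$ belong to the support of $\mu$, and take $u:=\alpha^{T-1}\beta$. The boxes with sides $(\alpha,\beta,\alpha,\dots,\alpha)$ and $(\beta,\alpha,\alpha,\dots,\alpha)$ both have volume $u$, and they cannot both equal $B$ up to null sets. So the integrands differ at a point of the support, and $\mathcal R(\mathbf 1_A)<\mathcal B(\mathbf 1_A)$.

Next, apply Jensen's inequality for $x\ln x$ to $\sigma(u)=\int\alpha^{-1}\mathbf 1_{\{u\le\alpha\}}\,d\mu(\alpha)$. The inequality is strict for $u$ between two support points, and integration over $u$ gives $K<L$.

Under the probability measure $P'$ with density $\zeta$, the variables $\ln\sigma(U_t)$ are iid with mean $K$. For $b\in(K,a)$, the law of large numbers gives

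$$
\mathcal R(\mathbf 1_{A_T})\le P'(\zeta>e^{bT})+e^{(b-a)T}\to0.
$$

Under $\mu^{\otimes T}$, the average $T^{-1}\sum_t\ln(1/\alpha_t)$ tends in probability to $L>a$. By (4.2), $\mathcal B(\mathbf 1_{A_T})\to1$. ∎

The condition $L<\infty$ holds whenever $\rho$ is real valued on some $L_p$ with $p<\infty$, since a standard exponential variable has risk $1+L$.

The next result, proved in the Appendix, shows in two senses that comonotonicity is needed for a formula like (4.1).

**Proposition 4.3** *Let $\rho_T$ be coherent and real valued on $L_p$, where $p\in[1,\infty)$.*

*(a) Suppose that the same is true of $\rho_1,\dots,\rho_{T-1}$. If $\mathcal R$ is comonotonic, then so is $\rho_T$. In particular, when all the $\rho_t$ equal $\rho$, the bound $\mathcal R$ is comonotonic iff $\rho$ is.*

*(b) Let $T=2$ and $\rho_1=\langle\cdot,Y\rangle$, where $Y$ has mean one and support $[0,\infty)$. For $\nu\in\mathfrak M_2$ let $Y_\nu\sim\nu$ be independent of $Y$. Then $\mathcal R(Z)=\sup_{\nu\in\mathfrak M_2}\langle Z,YY_\nu\rangle$ for all bounded $Z$ iff $\rho_2$ is comonotonic.*

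## 5 Lower bounds for coherent risk measures

In this section the $\rho_t$ are coherent. Let $g_t(u):=\rho_t(\mathbf 1_A)$ for $P(A)=u$, and put

$$
r_t:=\inf_{0<u<1}\frac{g_t(u)(1-u)}{u(1-g_t(u))}\in[1,\infty].
$$

We have $r_t=\infty$ only if $\rho_t$ is the essential supremum. For $r\in[1,\infty)$, let $\mathfrak E_r$ consist of those $\nu\in\mathcal P$ that are supported in some interval $[a,ra]$.

The expectile $e_r(Z)$ is the root $e$ of $r\,\mathbb E[Z-e]_+=\mathbb E[e-Z]_+$. It satisfies $e_r(Z)=\max_{\nu\in\mathfrak E_r}\langle Z,\nu\rangle$ (see [4]).

**Proposition 5.1** *Let $T\ge2$, suppose that $r:=\min_{2\le t\le T}r_t<\infty$, and put*

$$
\mathcal L(Z):=\sup\{\langle Z,\nu\rangle:\nu\in\mathfrak M_1\cap\mathfrak E_r\}.
$$

*Then $\mathcal L\le\bar\rho$ for every data process. If a coherent risk measure $\varrho$ satisfies $\varrho\le\bar\rho$ on one nonatomic data process, then $\varrho\le\mathcal L$. If all the $\rho_t$ coincide, then $\mathcal L=e_r$.*

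**Proof.** We first show that $\mathfrak E_r\subset\mathfrak M_t$ whenever $r\le r_t$. Let $\nu\ne\Delta_1$ in $\mathcal P$ be supported in $[a,ra]$. Then $\nu\preceq\nu':=u\Delta_{ra}+(1-u)\Delta_a$ for some $u\in(0,1)$. The number $w:=ura$ satisfies

$$
\frac{w(1-u)}{u(1-w)}=r\le r_t,
$$

so $w\le g_t(u)$. Given $Z$ on an atomless space, let $A$ be an event of probability $u$ on which $Z$ is largest. Let $z_1\ge z_0$ be the means of $Z$ on $A$ and on its complement. Then

$$
\langle Z,\nu\rangle\le\langle Z,\nu'\rangle=z_0+w(z_1-z_0)\le\rho_t\big(z_0+(z_1-z_0)\mathbf 1_A\big)\le\rho_t(Z).
$$

This proves the inclusion, and with it the last assertion.

Now let $\nu\in\mathfrak M_1\cap\mathfrak E_r$. Adjoining an independent uniform variable to $\xi_T$ does not change $\bar\rho(Z)$. So we may choose $X=X(\xi)\sim\nu$ with $\mathbb E[XZ]=\langle Z,\nu\rangle$. Put $X_t:=\mathbb E[X\,|\,\xi_{[t]}]$ and $Y_t:=X_t/X_{t-1}$. Since $Y_1\preceq\nu$, its distribution is in $\mathfrak M_1$. For $t\ge2$ the conditional distribution of $Y_t$ is in $\mathfrak E_r\subset\mathfrak M_t$. Lemma 2.1 gives $\bar\rho(Z)\ge\langle Z,\nu\rangle$.

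Finally, let $\varrho\le\bar\rho$ on a nonatomic process, and let $\nu\neq\Delta_1$ belong to the dual set of $\varrho$ in (2.2). Costs depending only on $\xi_1$ show that $\varrho\le\rho_1$, so $\nu\in\mathfrak M_1$. Choose $t\ge2$ with $r_t=r$, fix $u\in(0,1)$, and consider

$$
Z:=\mathbf 1_{\{U_1\le\varepsilon\}}\big(\mathbf 1_{\{U_t\le u\}}-g_t(u)\big).
$$

Here $Z_{t-1}=0$, so $\bar\rho(Z)=0$.

Take $y_0<y_1$ strictly between the infimum and the supremum of the support of $\nu$. For small $\varepsilon$ we can couple $Z$ with $Y\sim\nu$ so that $Y\ge y_1$ where $Z>0$ and $Y\le y_0$ where $Z<0$. Thus

$$
0\ge\varrho(Z)\ge\mathbb E[YZ]\ge\varepsilon\big[u(1-g_t(u))\,y_1-(1-u)g_t(u)\,y_0\big].
$$

As $u$ is arbitrary, $y_1\le ry_0$. Letting $y_0$ and $y_1$ tend to the ends of the support gives $\nu\in\mathfrak E_r$. Hence $\varrho\le\mathcal L$. ∎

Xin and Shapiro [22, Section 2] point out that $\rho\le\bar\rho$ can fail. Let $T\ge2$ and let all the $\rho_t$ equal a coherent $\rho$ other than the essential supremum. Since $e_r\le\rho$, Proposition 5.1 shows that $\rho\le\bar\rho$ holds for all data processes iff $\rho=e_r$. We claim no novelty for the sufficiency part; see [3] for expectiles, and [14], [21] for consistency properties of this kind.

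Proposition 5.1 is optimal among coherent bounds. Unlike Theorem 3.2, it does not identify the extreme value of $\bar\rho$ for each separate cost distribution.

## 6 Discussion and examples

In Examples 1 and 2 the same risk measure $\rho$ is used at all $T\ge2$ stages.

**Example 1** Let $\rho:=(1-\lambda)\mathbb E+\lambda\mathsf{AV@R}_\alpha$ with $\alpha,\lambda\in(0,1)$. Put $l:=1-\lambda$ and $h:=l+\lambda/\alpha$. Then $\zeta=h^Jl^{T-J}$, where $J$ is binomial with parameters $T$ and $\alpha$. With $\beta_j:=P(J\ge j)$, Propositions 4.1 and 5.1 give

$$
e_{\min\{h,1/l\}}(Z)\le\bar\rho(Z)\le l^T\,\mathbb E[Z]+\frac\lambda\alpha\sum_{j=1}^T\beta_j\,h^{j-1}l^{T-j}\,\mathsf{AV@R}_{\beta_j}(Z).
$$

Take $\alpha=\lambda=1/2$. For $T=2$ and the indicator of an event of probability $1/2$, the upper bound is $3/4$, whereas (1.3) gives $7/8$. The rates in Proposition 4.2 are $K\approx0.131$ and $L\approx0.347$.

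**Example 2** The mean-semideviation $\rho(Z):=\mathbb E[Z]+\lambda\mathbb E[Z-\mathbb EZ]_+$, with $\lambda\in(0,1]$, is not comonotonic. Its dual densities are $1+\lambda(H-\mathbb EH)$ with $0\le H\le1$ (see [20]). Hence $\rho$ is the maximum of (1.2) over the measures $\mu_s:=(1-\lambda s)\Delta_1+\lambda s\Delta_s$, $s\in[0,1]$. Equation (3.2) becomes

$$
V_t(x)=\max_{0\le s\le1}\Big\{sV_{t+1}\big(x(1+\lambda-\lambda s)\big)+(1-s)V_{t+1}\big(x(1-\lambda s)\big)\Big\},
$$

and the lower bound is $e_{1+\lambda}$.

One might try to extend (1.3) by using $\mu_{s_t}$ at stage $t$ and maximizing over $s_1,\dots,s_T$. This does not give an upper bound. Let $T=2$, $\lambda=1/2$ and $Z:=\xi_1\xi_2$, where $\xi_1=\pm1$ with equal probabilities and $\xi_2$ is an independent Bernoulli variable with mean $1/5$. Then $Z_1=\xi_1/5+2/25$ and $\bar\rho(Z)=0.13$. On the other hand, $\mathbb E[Z]=0$ and $s\,\mathsf{AV@R}_s(Z)\le\mathbb E[Z]_+=1/10$ for all $s$. So for all $s_1,s_2$,

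$$
\iint\mathsf{AV@R}_{\alpha\beta}(Z)\,d\mu_{s_1}(\alpha)\,d\mu_{s_2}(\beta)\le\frac{2\lambda+\lambda^2}{10}=0.125 .
$$

**Example 3** Closed forms also occur without comonotonicity. Put $D_q(\nu):=(q-1)^{-1}\ln\int y^q\,d\nu$ for $1<q<\infty$, and $D_1(\nu):=\int y\ln y\,d\nu$. For $d\ge0$ let

$$
\rho^{q,d}(Z):=\sup\{\langle Z,\nu\rangle:\nu\in\mathcal P,\ D_q(\nu)\le d\}.
$$

These are the Entropic Value-at-Risk [1] for $q=1$ and the higher moment risk measures [11] for $q>1$. If $\rho_t=\rho^{q,d_t}$, then

$$
\mathcal R=\rho^{q,\,d_1+\dots+d_T}. \tag{6.1}
$$

The inequality "$\le$" is the familiar composition rule for Rényi divergences (cf. [15]). Equality is proved in the Appendix.

Finally, the bound can be adapted to the trees produced by sampling. Suppose that the $\rho_t$ have the form (1.2), and that the $\xi_t$ are independent, with $\xi_t$ uniform on $N_t$ points. Replacing $\sigma_t$ by its averages over the intervals $((i-1)/N_t,\,i/N_t]$ does not change $\bar\rho$ on this tree. So (4.1) holds with the averaged functions. By Lemma 2.1, equality is attained on the same tree by arranging the values of $Z$ in the order of the products of the averaged weights.

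## 7 Appendix

**Proof of Proposition 4.3.** The set $\mathfrak M_T$ is closed in $W_1$ and has bounded $L_q$ norms for some $q>1$, so it is compact. Put

$$
\psi_k(y):=[y-k]_+,\qquad \pi_\nu(k):=\int\psi_k\,d\nu,\qquad \pi(k):=\max_{\nu\in\mathfrak M_T}\pi_\nu(k).
$$

The functions $\pi_\nu$ and $\pi$ are continuous, and $S_T\psi_k(x)=x\pi(k/x)$ for $x>0$. If $\pi_\nu=\pi$ for some $\nu\in\mathfrak M_T$, then $\nu$ is greatest in the convex order, and $\rho_T=\langle\cdot,\nu\rangle$ is comonotonic. Conversely, a comonotonic $\rho_T$ that is real valued on $L_p$ has the form (1.2) (see [13], [22]). So the "if" statements follow from Proposition 4.1.

(a) Suppose that $\rho_T$ is not comonotonic. Let $\psi:=\int_0^\infty\psi_k\,e^{-k}dk\in\Phi$ and

$$
d(x):=\int_0^\infty S_T\psi_k(x)\,e^{-k}dk-S_T\psi(x)\ge0 .
$$

The function $d$ is continuous. It is positive for $x>0$, since otherwise a maximizer $\nu$ in $S_T\psi(x)$ would satisfy $\pi_\nu=\pi$.

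The variables $X_{T-1}$ have mean one and bounded $L_q$ norms, uniformly over trees. So there is $M$ with $\mathbb E[X_{T-1}\mathbf 1_{\{X_{T-1}>M\}}]\le1/4$ for all trees, which implies $P(1/2\le X_{T-1}\le M)\ge1/(4M)$. Hence $\mathbb E[d(X_{T-1})]\ge\delta$ for some $\delta>0$ and all trees.

Let $v(k)$ be the supremum of $\mathbb E[\psi_k(X_T)]$ over trees. Choosing the last stage anew shows that $\mathbb E[S_T\psi_k(X_{T-1})]\le v(k)$. Thus every tree satisfies

$$
\mathbb E[\psi(X_T)]\le\mathbb E[S_T\psi(X_{T-1})]\le\int_0^\infty v(k)e^{-k}dk-\delta. \tag{7.1}
$$

Now suppose that $\mathcal R$ is comonotonic, and let $\bar g(u):=\sup g_{X_T}(u)$, the supremum being over trees. For a uniform variable $U$, comonotonic additivity gives $\mathcal R(U)=\int_0^1\bar g\,du$, while $\langle U,X_T\rangle=\int_0^1g_{X_T}\,du$. So there are trees whose terminal variables $X^n$ satisfy $g_{X^n}\to\bar g$ in $L_1$, and along a subsequence almost everywhere. By (2.1) and the continuity of each $g_{X_T}$, we get $\liminf_n\mathbb E[\psi_k(X^n)]\ge v(k)$ for every $k$. Fatou's lemma then contradicts (7.1).

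(b) Apply the assumed identity to indicators and use (2.1) with $k=1$. Together with Lemma 3.1, this gives

$$
\mathbb E[Y\pi(1/Y)]=\sup_{\nu\in\mathfrak M_2}\mathbb E[Y\pi_\nu(1/Y)],
$$

where the integrands are read as zero at $Y=0$. By compactness the supremum is attained at some $\nu$. Since $Y$ has full support, $\pi_\nu=\pi$ on a dense set, and hence everywhere. ∎

**Proof of (6.1).** The densities with $D_q\le d_t$ form a closed convex subset of $L_1$. By the separation theorem, $\mathfrak M_t=\{\nu:D_q(\nu)\le d_t\}$. Successive conditioning gives $D_q(X_T)\le d_1+\dots+d_T$ for every tree, which proves "$\le$".

By (A), followed by replacing $Y$ with $(1-\varepsilon)Y+\varepsilon$, every distribution with $D_q\le d_1+\dots+d_T$ is a $W_1$-limit of such distributions with finite support in $(0,\infty)$. It suffices to show that each $\nu$ of the latter kind is the distribution of $X_T$ for some tree. We use induction on $T$, the case $T=1$ being clear.

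Put $d':=d_2+\dots+d_T$. If $D_q(\nu)\le d'$, take $Y_1=1$ and use the induction hypothesis. Suppose that $D_q(\nu)>d'$. For a probability vector $m$ on the support of $\nu$, let $\delta(m)$ be the value of $D_q$ at the distribution $m$ rescaled to mean one. The function $\delta$ is continuous on the simplex and vanishes at its vertices.

Every $m$ with $\delta(m)>d'$ is a finite mixture of vectors with $\delta=d'$. Indeed, $m$ is not a vertex, so it lies inside a segment whose endpoints have smaller supports. On each side of $m$, either $\delta$ takes the value $d'$, or $\delta>d'$ at the endpoint and we use induction on the size of the support.

Write $\nu=\sum_jp_jm_j$ with $\delta(m_j)=d'$. With probability $p_j$, let $Y_1$ equal the mean of $m_j$, and continue with a $(T-1)$-stage tree that generates the rescaled $m_j$. Then $X_T\sim\nu$. Conditioning on $j$ gives $D_q(Y_1)=D_q(\nu)-d'\le d_1$, so this is a density tree. ∎
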